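# A SELF-ADAPTIVE ALGORITHM FOR NONMONOTONE VARIATIONAL INEQUALITIES OVER AN EQUILIBRIUM SPLIT PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\Omega\neq\emptyset$ consist of the solutions $x$ of a monotone mixed equilibrium problem, with an inverse strongly monotone forcing term, that satisfy $Ax\in Fix(S)$. Here $A$ is bounded and linear, and $S$ is Lipschitzian and quasi-pseudo-contractive. We study the problem of finding
$$z\in\Omega\quad\text{with}\quad\langle Gz,y-z\rangle\geqslant0,\ \ \forall y\in\Omega,$$
where $G$ is continuous, bounded on bounded sets, of class $(S)_+$, and satisfies a coercivity condition. The operator $G$ need be neither monotone nor a gradient. We give a pivoting algorithm whose iterates approach a compact connected set of solutions in norm. They converge strongly whenever the solution set is totally disconnected. This holds after a generic constant shift when $G$ is a $C^1$ compact perturbation, of suitably small growth, of the usual viscosity operator. We also show that total disconnectedness cannot be relaxed to admit any nondegenerate continuum, for any deterministic method that accesses $S$ through its values.

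*Mathematics subject classification* (2020): 47J20, 47J25, 47H09, 65H20.

*Keywords and phrases*: Equilibrium split problem, nonmonotone variational inequality, class $(S)_+$, simplicial homotopy, strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. Given bifunctions $\Theta:C\times C\to\mathbb R$, $\psi:H_1\times H_1\to\mathbb R$ and an operator $F:C\to H_1$, the mixed equilibrium problem asks for $x\in C$ with
$$\Theta(x,y)+\langle Fx,y-x\rangle+\psi(x,y)-\psi(x,x)\geqslant0,\ \ \forall y\in C.\tag{1.1}$$
We write $EP(F)$ for its solution set. The case $F=0$, $\psi=0$ is the problem of Blum and Oettli [3].

Split problems, which originate with Censor and Elfving [6] and Censor and Segal [7], add a constraint on the image of $x$ under a bounded linear operator $A:H_1\to H_2$. For a Lipschitzian quasi-pseudo-contractive operator $S$ on $H_2$, Sun, Lu, Jin and Park [21] considered the set
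$$\Omega=\{x\in EP(F):Ax\in Fix(S)\}.$$
Their main result [21, Theorem 3.7] is that a self-adaptive viscosity algorithm converges strongly to the solution of
$$z\in\Omega,\qquad\langle Gz,y-z\rangle\geqslant0,\ \ \forall y\in\Omega,\tag{1.2}$$
for $G=B-\gamma f$. They assume that $B$ is strongly positive with coefficient $\mu$, that $f$ is a $\rho$-contraction with $\rho<1/2$ and $\gamma<\mu/(2\rho)$, and that $I-S$ is demiclosed at zero. In particular, their $G$ is Lipschitzian and strongly monotone.

Strong monotonicity is the standard hypothesis for variational inequalities over fixed point sets; see Yamada [25], Marino and Xu [16], and He and Liang [13]. Ogura and Yamada [18] replaced it by paramonotonicity in finite dimensions. For monotone operators and convex objectives there are convergence results under error bounds or conditions of Attouch–Czarnecki type; see Xu [24] and the recent papers [4, 8]. Stationarity estimates for gradients of nonconvex functions appear in [19].

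All these results use monotonicity or a potential. Without either, the viscosity iteration can be repelled by the only solution (Example 3.8). Moreover, $P_\Omega$ is unavailable, so the residual of (1.2) cannot be evaluated. If one solves a sequence of approximating problems instead, their solutions may jump between different solutions of (1.2).

In this paper we remove monotonicity from $G$. Let $\Gamma$ denote the solution set of (1.2).

1. Suppose that $G$ is continuous, bounded on bounded sets, of class $(S)_+$, and coercive in the sense of (G3) below. Our algorithm produces a relatively compact sequence whose cluster points form a connected subset of $\Gamma$. The whole sequence converges strongly if $\Gamma$ is totally disconnected (Theorem 3.5). This covers all the problems of [21, Theorem 3.7], and demiclosedness is not needed.
2. For $C^1$ compact perturbations of $B-\gamma f$ satisfying the growth bound (3.6), the set $\Gamma$ is totally disconnected after a generic constant shift of $G$ (Theorem 3.9).
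3. Let $X$ be a compact metric space. A deterministic method that converges on all problems of this class in $\ell^2$ whose solution set embeds in $X$ exists if and only if $X$ is totally disconnected (Corollary 3.11).

Several classical ideas enter the construction. Pivoting through successively finer triangulations is due to Eaves [10] and Eaves and Saigal [11], and pivoting in varying dimension to van der Laan and Talman [15]. The passage between Galerkin spaces follows the degree theory of $(S)_+$ operators [5]. Cuts are retained as in the shrinking projection method [22]; Bauschke, Chen and Wang [2] showed that doing so can replace demiclosedness. The cuts themselves come from the search direction of [21].

What is new in the algorithm is that a single pivoting path generates its own cuts and Galerkin spaces, and remains connected while both change. The price is linear algebra of growing dimension, and we claim no rate of convergence. The class of problems includes Brouwer's fixed point problem, which needs exponentially many function values in the worst case [14].

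## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The metric projection onto a closed convex set $D$ is $P_D$, and $d(x,D)$ is the distance from $x$ to $D$.

DEFINITION 2.1. An operator $S$ is *quasi-pseudo-contractive* if $\|Sy-q\|^2\leqslant\|y-q\|^2+\|Sy-y\|^2$, or equivalently $\langle y-Sy,y-q\rangle\geqslant0$, for all $y$ and all $q\in Fix(S)$. An operator $F$ is *$\alpha$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\geqslant\alpha\|Fx-Fy\|^2$ for all $x,y$.

DEFINITION 2.2. An operator $G$ is *of class $(S)_+$* if
$$x_n\rightharpoonup x\ \text{ and }\ \limsup_{n\to\infty}\langle Gx_n,x_n-x\rangle\leqslant0\quad\Longrightarrow\quad x_n\to x.$$
An operator is *compact* if it is continuous and maps bounded sets to relatively compact sets.

DEFINITION 2.3. A *continuum* is a nonempty compact connected set. It is *nondegenerate* if it has more than one point. A set is *totally disconnected* if its components are points.

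Every countable metric space is totally disconnected. A compact set is totally disconnected exactly when it contains no nondegenerate continuum.

We always assume that $\Theta$ is monotone and $\psi$ is skew-symmetric:
$$\Theta(x,y)+\Theta(y,x)\leqslant0,\qquad\psi(x,x)-\psi(x,y)-\psi(y,x)+\psi(y,y)\geqslant0.$$
We also assume that, for $r>0$ and $x\in H_1$, there is $z\in C$ with
$$\Theta(z,y)+\psi(z,y)-\psi(z,z)+\tfrac1r\langle y-z,z-x\rangle\geqslant0,\ \ \forall y\in C.\tag{2.1}$$
This is the resolvent step used in [21]; see [21, Lemma 2.8] for sufficient conditions. Adding two instances of (2.1) shows that $z=T_rx$ is unique and that $T_r$ is firmly nonexpansive. It follows directly from (2.1) that $Fix(T_r(I-rF))=EP(F)$.

The next estimate is known (see [21, Lemmas 2.10 and 2.11]). We include its short proof.

LEMMA 2.4. *Let $S:H_2\to H_2$ be $L$-Lipschitzian and quasi-pseudo-contractive, and let $0<\eta<1/(1+\sqrt{1+L^2})$. For $y\in H_2$ put $v=y-S((1-\eta)y+\eta Sy)$. Then $v=0$ if and only if $Sy=y$, and*
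$$\langle v,y-q\rangle\geqslant\tfrac\eta2\|v\|^2,\ \ \forall q\in Fix(S).$$

*Proof.* Put $e=y-Sy$. Then $\|v-e\|\leqslant L\eta\|e\|$ and $L\eta<1$, which gives the first claim. Squaring gives $2\langle v,e\rangle\geqslant\|v\|^2+(1-L^2\eta^2)\|e\|^2$.

Definition 2.1, applied at $y$ and at $y-\eta e$, yields $\langle e,y-q\rangle\geqslant0$ and $\langle v-\eta e,y-\eta e-q\rangle\geqslant0$. Hence
$$\langle v,y-q\rangle\geqslant\eta\langle v,e\rangle-\eta^2\|e\|^2\geqslant\tfrac\eta2\|v\|^2+\tfrac\eta2(1-2\eta-L^2\eta^2)\|e\|^2.$$
The last term is nonnegative by the choice of $\eta$. □

We next recall some facts about triangulations; see [1, 23]. The Freudenthal triangulation $\mathcal T(d,\delta)$ of $\mathbb R^d$ has the $d$-simplices $[s_0,\dots,s_d]$ with
$$s_0\in\delta\mathbb Z^d,\qquad s_i=s_{i-1}+\delta e_{j_i},$$
where $(j_1,\dots,j_d)$ is a permutation of $(1,\dots,d)$. These simplices have diameter $\delta\sqrt d$, and $\mathcal T(d,\delta/2)$ subdivides $\mathcal T(d,\delta)$. For $d'\geqslant d$, the projection onto the first $d$ coordinates maps the vertex set of each $d'$-simplex of $\mathcal T(d',\delta)$ onto the vertex set of a $d$-simplex of $\mathcal T(d,\delta)$.

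A slab $\mathbb R^d\times[k,k+1]$ has a locally finite triangulation by the $(d+1)$-simplices
$$\operatorname{conv}\big(([s_0,\dots,s_j]\times\{k\})\cup(\tau\times\{k+1\})\big).\tag{2.2}$$
Here $[s_0,\dots,s_d]\in\mathcal T(d,\delta)$, $0\leqslant j\leqslant d$, and $\tau$ is a $(d-j)$-simplex of $\mathcal T(d,\delta/2)$ contained in $[s_j,\dots,s_d]$. This is the usual triangulation of prisms with the top faces subdivided.

We call the simplices (2.2) *rooms*. They induce $\mathcal T(d,\delta)$ on the bottom of the slab and $\mathcal T(d,\delta/2)$ on the top. A facet in the top or bottom belongs to one room, and every other facet belongs to two. The projection of a room to $\mathbb R^d$ has diameter at most $\delta\sqrt d$.

DEFINITION 2.5. Suppose that the vertices $s_0,\dots,s_d$ of a $d$-simplex carry labels $\ell_0,\dots,\ell_d\in\mathbb R^d$. The simplex is *complete* if
$$m_d(\varepsilon):=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)\in\operatorname{conv}\{\ell_0,\dots,\ell_d\}$$
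for all sufficiently small $\varepsilon>0$.

The curve $m_d$ meets each hyperplane finitely often. Thus the labels of a complete simplex are affinely independent, and $m_d(\varepsilon)$ lies in the interior of their hull for small $\varepsilon>0$. Letting $\varepsilon\to0$, we obtain unique convex weights $c_i$ with $\sum c_i\ell_i=0$. We call $\sum c_is_i$ the *zero* of the simplex.

LEMMA 2.6. ([1, Chapter 12], [10]) *A $(d+1)$-simplex with labels in $\mathbb R^d$ has either no complete facet or exactly two. Given one of them, the other is found by one lexicographic pivot.*

The following lemma allows the dimension to change along a pivoting path.

LEMMA 2.7. *Let $d'\geqslant d$, and let $P$ be the projection of $\mathbb R^{d'}$ onto $\mathbb R^d\times\{0\}=\mathbb R^d$. Suppose that $\Psi:\mathbb R^{d'}\to\mathbb R^{d'}$ satisfies*
$$\Psi(\mathbb R^d)\subset\mathbb R^d,\qquad\Psi(x)=\Psi(Px)+x-Px.$$
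*Label each vertex $s$ by $\Psi(s)$. Then $\sigma'\mapsto P\sigma'$ is a bijection from the complete $d'$-simplices of $\mathcal T(d',\delta)$ to the complete $d$-simplices of $\mathcal T(d,\delta)$. Corresponding simplices have the same zero.*

*Proof.* Let $\Lambda'$ and $\Lambda$ be the piecewise affine interpolants of the labels. The projection property of the triangulations gives $\Lambda'(x)=\Lambda(Px)+x-Px$. Hence $P\sigma'$ is complete whenever $\sigma'$ is.

Conversely, let $\sigma$ be complete, and let $x(\varepsilon)$ be the solution of $\Lambda(x)=m_d(\varepsilon)$ in $\sigma$. The only solution of $\Lambda'(x')=m_{d'}(\varepsilon)$ with $Px'\in\sigma$ is
$$x'(\varepsilon)=x(\varepsilon)+\sum_{i=d+1}^{d'}\varepsilon^ie_i.$$
This curve is the image of $m_{d'}$ under an affine bijection, so it meets each hyperplane finitely often. For all small $\varepsilon>0$ it therefore stays in the interior of a single $d'$-simplex $\sigma'$, which is complete.

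The simplex $P\sigma'$ contains the interior point $x(\varepsilon)$ of $\sigma$, so $P\sigma'=\sigma$. Any complete simplex over $\sigma$ contains $x'(\varepsilon)$ for small $\varepsilon$, and so equals $\sigma'$. Finally, the zeros are $x'(0)=x(0)$. □

We shall also use a familiar fact, often attributed to Ostrowski.

LEMMA 2.8. *If $\{x_n\}$ is relatively compact and $\|x_{n+1}-x_n\|\to0$, then its cluster points form a continuum $K$, and $d(x_n,K)\to0$.*

*Proof.* Only connectedness needs an argument. Suppose that $K$ is the union of two nonempty compact sets at distance $3\varepsilon>0$. The sequence comes close to each of them infinitely often, and its steps tend to zero. Thus infinitely many terms have distance at least $\varepsilon$ from $K$. These terms have a cluster point outside $K$, a contradiction. □

## 3. Main results

In this section $H_1\neq\{0\}$, and $C,\Theta,\psi$ are as above. The operator $F:C\to H_1$ is $\alpha$-inverse strongly monotone, $A:H_1\to H_2$ is bounded and linear, and $S:H_2\to H_2$ is $L$-Lipschitzian and quasi-pseudo-contractive. We assume $\Omega\neq\emptyset$. The operator $G:H_1\to H_1$ satisfies:

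(G1) $G$ is continuous and bounded on bounded sets;

(G2) $G$ is of class $(S)_+$;

(G3) $\langle Gx,x\rangle/(1+\|Gx\|)\to+\infty$ as $\|x\|\to\infty$.

In finite dimensions, (G1) and (G2) amount to continuity.

Fix $r\in(0,2\alpha)$, and fix $\eta$ as in Lemma 2.4. For $x\in H_1$ put
$$\begin{aligned}u(x)&=T_r(I-rF)P_Cx,&v(x)&=Ax-S((1-\eta)Ax+\eta SAx),\\ w(x)&=x-u(x)+A^*v(x),&R(x)&=\tfrac12\|x-u(x)\|^2+\tfrac\eta2\|v(x)\|^2,\end{aligned}$$
and
$$Q(x)=\{y\in H_1:\langle w(x),x-y\rangle\geqslant R(x)\}.$$

PROPOSITION 3.1. *The maps $w$ and $R$ are continuous, and*
$$\Omega=\{x:R(x)=0\}=\bigcap_{x\in H_1}Q(x).$$
*In particular, $\Omega$ is closed and convex, and each $Q(x)$ is a closed half-space or all of $H_1$.*

*Proof.* Since $r<2\alpha$, the operator $I-rF$ is nonexpansive. Hence $u$ is nonexpansive, and $Fix(u)=EP(F)$. Together with Lemma 2.4, this gives continuity and the first equality.

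Let $y\in\Omega$. From $\|u(x)-y\|\leqslant\|x-y\|$ we get $\langle x-u(x),x-y\rangle\geqslant\frac12\|x-u(x)\|^2$. Lemma 2.4 gives $\langle A^*v(x),x-y\rangle\geqslant\frac\eta2\|v(x)\|^2$. Adding, we obtain $y\in Q(x)$. Conversely, $y\in Q(y)$ forces $R(y)=0$. □

The algorithm builds *levels* $k=1,2,\dots$ as it runs. Level $k$ consists of a subspace $E_k$ with orthonormal basis $e_1,\dots,e_{d_k}$, and of sets $Q_j=Q(\xi_j)$, $j<k$, with $w(\xi_j)\in E_k$. Each basis extends the preceding one. Write $P_k=P_{E_k}$.

For $k\geqslant2$ let $\pi_k(x)=x-P_{Q_j}x$, where $j<k$ is the least index maximizing $d(x,Q_j)$. Define
$$\Psi_1(x)=x,\qquad\Psi_k(x)=P_kG(P_kx)+x-P_kx+k\,\pi_k(x)\quad(k\geqslant2).\tag{3.1}$$
The normals of the $Q_j$ lie in $E_k$, so $\pi_k(x)=\pi_k(P_kx)\in E_k$. Thus, for every $k\geqslant1$,
$$\Psi_k(E_k)\subset E_k,\qquad\Psi_k(x)=\Psi_k(P_kx)+x-P_kx.\tag{3.2}$$

Once level $k+1$ exists, we triangulate the slab $\Sigma_k=E_{k+1}\times[k,k+1]$ by (2.2) with $\delta=2^{-k}$. A vertex $(s,t)$, where $t\in\{k,k+1\}$, receives the label $\Psi_t(s)\in E_{k+1}$. A *door* is a complete facet of a room. The *point* of a door is the $H_1$-component of its zero.

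By (3.2) and Lemma 2.7, the doors in the top of $\Sigma_{k-1}$ correspond bijectively to those in the bottom of $\Sigma_k$. Corresponding doors have the same point, and we identify them. The same lemma shows that the bottom of $\Sigma_1$ has exactly one door when $d_1=1$. It corresponds to $[0,e_1/2]$, the only complete simplex of $\mathcal T(1,1/2)$ for the labels $\Psi_1$.

ALGORITHM 3.2. Choose a unit vector $e_1$ and let $E_1=\mathbb Re_1$. The first door is $[0,e_1/2]\times\{1\}$, and its point is $x_1=0$. Given the $n$-th door and its point $x_n$, proceed as follows.

*Step 1.* Let $k$ be the highest level built so far. If the door does not lie in $E_k\times\{k\}$, go to Step 2. Otherwise, let $N_k$ be the set of indices $i\leqslant n$ that belong to none of $N_1,\dots,N_{k-1}$. Among the points $x_i$, $i\in N_k$, let $\xi_k$ be the first maximizer of $R(x)$, and let $\zeta_k$ be the first maximizer of $\|(I-P_k)Gx\|$. Build level $k+1$, and with it $\Sigma_k$, by setting
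$$Q_k=Q(\xi_k),\qquad E_{k+1}=E_k+\operatorname{span}\{w(\xi_k),G\zeta_k\}.\tag{3.3}$$
Extend the basis by the Gram–Schmidt process.

*Step 2.* Enter the room that contains the $n$-th door and differs from the room just left. For $n=1$, enter the only room containing the door. The other door of this room is the $(n+1)$-st door, and its point is $x_{n+1}$.

The triangulations need not be stored, and each pivot introduces only one new vertex. An iteration uses at most two values of $G$, two values of $S$, and one application each of $P_C,F,T_r,A,A^*$. The remaining work is finite-dimensional linear algebra, which we take to be exact.

By (3.3), $d_{k+1}\leqslant2k+1$. The projection to $H_1$ of a room of $\Sigma_k$ therefore has diameter at most
$$h_k=2^{-k}\sqrt{2k+1}.$$
Note that $h_k\leqslant1$, $(k+1)h_k^2\leqslant2$, and $(k+1)h_k^2\to0$.

PROPOSITION 3.3. *Let $x$ be the point of a door of $\Sigma_k$, and let $y\in Q_1\cap\dots\cap Q_k$. Then the door has a vertex $(s,t)$ with the following property, where $y'=y+s-x$. If $t=1$, then $\|s\|\leqslant\|y'\|$. If $t\geqslant2$, then $p=P_ts$ satisfies*
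$$2\langle Gp,p-P_ty'\rangle+\|s-p\|^2+t\max_{j<t}d(s,Q_j)^2\leqslant\|y'-P_ty'\|^2+th_k^2.\tag{3.4}$$
*In both cases $\|s-x\|=\|y'-y\|\leqslant h_k$.*

*Proof.* The last assertion holds for every vertex. A convex combination of the labels vanishes, so some vertex satisfies
$$\langle\Psi_t(s),s-y'\rangle=\langle\Psi_t(s),x-y\rangle\leqslant0.$$
For $t=1$ this gives $\|s\|\leqslant\|y'\|$.

Let $t\geqslant2$, and put $\nu=\|\pi_t(s)\|=\max_{j<t}d(s,Q_j)$. Since $y\in Q_j$ for $j<t$, the projection inequality gives $\langle\pi_t(s),s-y\rangle\geqslant\nu^2$. The three parts of (3.1) therefore satisfy
$$\begin{aligned}\langle P_tGp,s-y'\rangle&=\langle Gp,p-P_ty'\rangle,\\ \langle s-p,s-y'\rangle&=\|s-p\|^2-\langle s-p,y'-P_ty'\rangle\geqslant\tfrac12\|s-p\|^2-\tfrac12\|y'-P_ty'\|^2,\\ t\langle\pi_t(s),s-y'\rangle&\geqslant t(\nu^2-\nu h_k)\geqslant\tfrac t2(\nu^2-h_k^2).\end{aligned}$$
The sum of the left-hand sides is nonpositive, which proves (3.4). □

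Let $k(n)$ be the index of the slab containing the room entered at iteration $n$.

PROPOSITION 3.4. *Algorithm 3.2 is well defined and builds infinitely many levels. The sequence $\{x_n\}$ is bounded, $k(n)\to\infty$, and*
$$\|x_{n+1}-x_n\|\to0,\qquad d(x_n,Q_j)\to0\ \text{ for each }j.\tag{3.5}$$

*Proof.* By Lemma 2.6, a room that has a door has exactly two. The first door belongs to one room. Every other door belongs to two, except that a door on the highest level receives its second room only when Step 1 builds the next slab. Building a slab changes no existing room or label.

Thus the algorithm walks, without immediate reversal, in the incidence graph of rooms and doors. This graph has degrees at most two, and the walk starts at a node of degree one. Such a walk never repeats a node. In particular it never returns to the first door, so it can always be continued.

Next, fix $y\in\Omega$ and put $M=\|y\|+1$. By Proposition 3.1, we may apply Proposition 3.3 with this $y$ to any door of any slab $\Sigma_k$. If $t=1$, then $\|x\|\leqslant M+1$. If $t\geqslant2$, then (3.4) gives
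$$2\langle Gp,p\rangle\leqslant2M\|Gp\|+M^2+2.$$
By (G3), $\|p\|$ is bounded by a constant independent of the door and of $k$. By (G1), so is $\|Gp\|$. Returning to (3.4), we find a constant $M_1$, also independent of the door and of $k$, such that
$$\|s-p\|^2+t\max_{j<t}d(s,Q_j)^2\leqslant M_1^2.$$
Hence the points of all doors lie in one bounded set. Moreover, the point $x$ of a door of $\Sigma_k$ satisfies
$$d(x,Q_j)\leqslant M_1/\sqrt k+h_k\qquad(j<k).$$

By local finiteness, each slab has only finitely many doors. No door is repeated, so infinitely many slabs are built and $k(n)\to\infty$. The last display now gives the second part of (3.5). The first part follows from $\|x_{n+1}-x_n\|\leqslant h_{k(n)}$. □

It follows that $N_1,N_2,\dots$ partition the positive integers into consecutive finite blocks. We can now prove the main theorem.

THEOREM 3.5. *Under the assumptions of this section, the sequence $\{x_n\}$ generated by Algorithm 3.2 is relatively compact. Its cluster points form a continuum $K\subset\Gamma$, and $d(x_n,K)\to0$. If $\Gamma$ is totally disconnected, in particular if it is finite or countable, then $\{x_n\}$ converges strongly to a solution of* (1.2).

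*Proof.* Put $E=\overline{\bigcup_kE_k}$ and $Q_\infty=\bigcap_jQ_j$. Then $\Omega\subset Q_\infty$, and $P_k\to P_E$ pointwise.

First, we show that every weakly convergent subsequence converges strongly. Let $x_{n_i}\rightharpoonup z$. Then $z\in E$, and $z\in Q_\infty$ by (3.5). Apply Proposition 3.3, with $y=z$, to the $n_i$-th door regarded as a door of $\Sigma_{k(n_i)}$. Denote the resulting objects by $s_i,t_i,p_i,y_i'$.

We have $t_i\to\infty$, $s_i-x_{n_i}\to0$, $y_i'\to z$ and $P_{t_i}y_i'\to z$. For every $a\in H_1$,
$$\langle p_i,a\rangle=\langle s_i,P_{t_i}a\rangle\to\langle z,P_Ea\rangle=\langle z,a\rangle.$$
Thus $p_i\rightharpoonup z$, and $\{Gp_i\}$ is bounded. The right-hand side of (3.4) tends to zero, so
$$\limsup_{i\to\infty}\big(2\langle Gp_i,p_i-z\rangle+\|s_i-p_i\|^2\big)\leqslant0.$$
Condition (G2) gives $p_i\to z$. The same inequality then gives $s_i-p_i\to0$, and hence $x_{n_i}\to z$. Since $\{x_n\}$ is bounded, it is relatively compact. All its cluster points lie in $E\cap Q_\infty$.

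Next, we show that every cluster point belongs to $\Omega$. Any subsequence of $\{\xi_k\}$ has a further subsequence $\xi_{k_i}\to\xi\in Q_\infty$. Since $\xi\in Q(\xi_{k_i})$,
$$0\leqslant R(\xi_{k_i})\leqslant\langle w(\xi_{k_i}),\xi_{k_i}-\xi\rangle\to0.$$
Hence $R(\xi_k)\to0$. For $n\in N_k$ we have $R(x_n)\leqslant R(\xi_k)$, so $R(x_n)\to0$. The claim follows from Proposition 3.1.

Next, we show that $Gz\in E$ for every cluster point $z$. By (3.3) and the continuity of $G$, the set $\{G\zeta_k:k\geqslant1\}$ is a relatively compact subset of $E$. The projections $P_k$ converge to the identity uniformly on such a set. Thus, for $n\in N_k$,
$$d(Gx_n,E)\leqslant\|(I-P_k)Gx_n\|\leqslant\|(I-P_k)G\zeta_k\|\to0\qquad(k\to\infty),$$
and the claim follows by continuity.

Finally, let $x_{n_i}\to z$ and $y\in\Omega$. The normals of the $Q_j$ lie in $E$, so $P_Ey\in Q_\infty$. Apply Proposition 3.3 with $P_Ey$ in place of $y$. Now $s_i\to z$ and $p_i\to z$, while $y_i'$ and $P_{t_i}y_i'$ both tend to $P_Ey$. Dropping the last two terms on the left of (3.4) and passing to the limit, we obtain
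$$\langle Gz,z-P_Ey\rangle\leqslant0.$$
Since $Gz\in E$, this says that $\langle Gz,y-z\rangle\geqslant0$. Hence $z\in\Gamma$.

By (3.5) and Lemma 2.8, the cluster set $K$ is a continuum and $d(x_n,K)\to0$. If $\Gamma$ is totally disconnected, then $K$ is a single point. □

REMARK 3.6. Condition (G3) can be dropped if $\Omega$ lies in a known ball $\{\|x\|\leqslant M\}$, for example if $C$ is bounded. Put $\chi(x)=\min\{1,(\|x\|-M)_+\}$ and run the algorithm with $\widetilde G=(1-\chi)G+\chi I$. This operator equals $G$ on $\Omega$ and satisfies (G1) and (G3).

To check (G2), let $x_n\rightharpoonup x$ with $\inf_n\|x_n-x\|>0$. Both $\langle Gx_n,x_n-x\rangle$ and $\langle x_n,x_n-x\rangle$ then have positive lower limits. The same is therefore true of $\langle\widetilde Gx_n,x_n-x\rangle$.

COROLLARY 3.7. *Let $B$ be a bounded linear operator on $H_1$ with $\langle Bx,x\rangle\geqslant\mu\|x\|^2$. Let $f:H_1\to H_1$ be $\rho$-Lipschitzian, let $\gamma\geqslant0$, and let $g:H_1\to H_1$ be compact with*
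$$\limsup_{\|x\|\to\infty}\frac{\|g(x)\|}{\|x\|}<\mu-\gamma\rho.\tag{3.6}$$
*Then Theorem 3.5 applies to $G=B-\gamma f-g$. In particular, if $g=0$ and $\gamma\rho<\mu$, then $\{x_n\}$ converges strongly to the unique solution of* (1.2).

*Proof.* Condition (G1) is clear. The operator $B-\gamma f$ is $(\mu-\gamma\rho)$-strongly monotone. If $x_n\rightharpoonup x$, the compactness of $g$ therefore gives
$$\langle Gx_n,x_n-x\rangle\geqslant(\mu-\gamma\rho)\|x_n-x\|^2+o(1),$$
which proves (G2). By (3.6), there are $c_0,c_1>0$ with
$$\langle Gx,x\rangle\geqslant c_0\|x\|^2-c_1,\qquad\|Gx\|\leqslant c_1(1+\|x\|).\tag{3.7}$$
These inequalities imply (G3). For $g=0$, uniqueness follows from strong monotonicity. □

The case $g=0$ contains the setting of [21, Theorem 3.7]. Condition (3.6) holds for every bounded $g$, however large, as soon as $\gamma\rho<\mu$. The next example shows why this generality requires a different algorithm.

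EXAMPLE 3.8. Let $\Omega=H_1=\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and put
$$Gx=x-\frac{2x+Jx}{1+\|x\|^2}.$$
Corollary 3.7 applies, and $\Gamma=\{0\}$. We have $\langle Gx,x\rangle<0$ for $0<\|x\|<1$, so the only solution violates Minty's inequality $\langle Gx,x-z\rangle\geqslant0$. Also, $G$ is not a gradient, since $G'(0)=-I-J$ is not symmetric.

The viscosity update reduces here to $x_{n+1}=x_n-\alpha_nGx_n$ with $\alpha_n>0$. If $x_n\neq0$, then $\langle x_{n+1},Jx_n\rangle>0$, so $x_{n+1}\neq0$. If $\|x_n\|\leqslant1$, then $\|x_{n+1}\|\geqslant\|x_n\|$. Thus, for $x_1\neq0$, no choice of $\{\alpha_n\}$ makes this iteration converge to the solution.

We now show that total disconnectedness is typical for smooth perturbations. The argument is a finite-dimensional reduction in the spirit of Smale [20]. It uses the following consequence of the area formula [12]: for a Lipschitzian map $\mathbb R^m\to\mathbb R^m$, almost every point has an at most countable preimage.

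THEOREM 3.9. *Let $G$ be as in Corollary 3.7, with $g$ continuously Fréchet differentiable. There is a dense $G_\delta$ set of vectors $b\in H_1$, depending on $G$ and $\Omega$, for which the solution set $\Gamma_b$ of* (1.2) *with $G-b$ in place of $G$ is totally disconnected. For every such $b$, Algorithm 3.2 applied to $G-b$ converges strongly to a point of $\Gamma_b$.*

*Proof.* We first note a compactness property:

(P) If $b_n\to b$ and $z_n\in\Gamma_{b_n}$, then a subsequence of $\{z_n\}$ converges strongly to a point of $\Gamma_b$.

Indeed, testing with a fixed $y\in\Omega$ and using (3.7) shows that $\{z_n\}$ is bounded. Along a subsequence, $z_n\rightharpoonup z\in\Omega$. Testing with $y=z$ and using (G2) gives $z_n\to z$, and then $z\in\Gamma_b$ by continuity. In particular, each $\Gamma_b$ is compact.

Let $\mathcal B_m$ be the set of $b$ for which $\Gamma_b$ contains a continuum of diameter at least $1/m$. This set is closed. Indeed, if $b_n\in\mathcal B_m$ and $b_n\to b$, then by (P) the corresponding continua lie in one compact set. A subsequence of them converges in the Hausdorff metric, and the limit is a continuum in $\Gamma_b$ of diameter at least $1/m$. By Baire's theorem, it now suffices to show that $\Gamma_b$ is countable for a dense set of $b$.

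Fix $b_0$ and put $c=(\mu-\gamma\rho)/4$. Cover $\Gamma_{b_0}$ by the interiors of finitely many closed balls $V_i$, with centres $z_i\in\Gamma_{b_0}$, such that $g-g'(z_i)$ is $c$-Lipschitzian on $V_i$. The derivative of a compact operator is compact [9]. Hence there is a nonzero orthogonal projection $P$ of finite rank with $\|g'(z_i)(I-P)\|\leqslant c$ for all $i$. For a suitable $M>0$ and all $x,y\in V_i$,
$$\begin{aligned}\langle g(x)-g(y),x-y\rangle&\leqslant2c\|x-y\|^2+\|g'(z_i)\|\,\|P(x-y)\|\,\|x-y\|\\&\leqslant3c\|x-y\|^2+M\|P(x-y)\|^2.\end{aligned}$$
Thus $G+MP$ is Lipschitzian and $c$-strongly monotone on $V_i$. The variational inequality for $G+MP-b$ on $\Omega\cap V_i$ consequently has a unique solution $J_i(b)$, and $J_i$ is $(1/c)$-Lipschitzian.

Define Lipschitzian maps of the finite-dimensional space $PH_1$ into itself by
$$\varphi_i(a)=a-MPJ_i(b_0+a).$$
Let $\beta\in PH_1$ and $x\in\Gamma_{b_0+\beta}\cap V_i$. Then $a=\beta+MPx$ satisfies $x=J_i(b_0+a)$ and $\varphi_i(a)=\beta$. For almost every $\beta\in PH_1$ all the sets $\varphi_i^{-1}(\beta)$ are countable, and then so are the sets $\Gamma_{b_0+\beta}\cap V_i$. By (P), $\Gamma_{b_0+\beta}\subset\bigcup_iV_i$ for small $\beta$. This proves density.

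The last assertion follows from Corollary 3.7 with $g+b$ in place of $g$. □

It remains to examine the topological hypothesis of Theorem 3.5. A *deterministic method* may know $L$ and all the data except $S$. At step $n$ it names an output and a point at which $S$ is to be evaluated. Both are arbitrary functions of the values of $S$ returned at earlier steps. Algorithm 3.2 is such a method, with each output repeated twice. The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [17].

THEOREM 3.10. *Let $X$ be a nondegenerate continuum in a real Hilbert space $Y$. Take $H_1=H_2=C=\mathbb R^2\times Y$, $A=I$, $\Theta=\psi=0$, $F=0$ and $L\geqslant1$. There is an operator $G$ satisfying* (G1)–(G3) *with the following property. For every deterministic method there is a firmly nonexpansive $S$ such that $\Gamma$ is either a single point or $\{0\}\times X$, and the outputs do not converge, even weakly, to a point of $\Gamma$.*

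*Proof.* First, we construct $G$. Choose distinct $a_0,a_1\in X$. For $m\geqslant1$ put $c_m=a_0$ if $m$ is even and $c_m=a_1$ if $m$ is odd. The set $W_m=\{y:d(y,X)<1/m\}$ is open and connected.

Consider the group of homeomorphisms $\phi$ of $Y$ that equal the identity outside $W_m$ and for which $\phi-I$ takes values in a finite-dimensional subspace. If the open ball with centre $c$ and radius $\delta$ lies in $W_m$, and $\|c'-c\|<\delta$, then
$$y\mapsto y+(1-\|y-c\|/\delta)_+(c'-c)$$
is the identity plus a strict contraction. It belongs to the group and sends $c$ to $c'$. The orbits in $W_m$ are therefore open, so there is only one. Choose $\phi_m$ in the group with $\phi_m(c_m)=a_0$. Since $\phi_m$ preserves $W_m$, we have $\|\phi_m(y)-y\|\leqslant\operatorname{diam}X+2$.

Let $\chi_m:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[4^{-m},2\cdot4^{-m}]$, and equal to $0$ outside $(3\cdot4^{-m-1},3\cdot4^{-m})$. Fix a unit vector $e\in\mathbb R^2$. For $(s,y)\in\mathbb R^2\times Y$ put $\omega(s,y)=\min\{1,\|s\|+d(y,X)\}$ and
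$$G(s,y)=\Big(s-e,\ \ \omega(s,y)\Big[y-a_0+\sum_{m\geqslant1}\chi_m(\|s\|)(\phi_m(y)-y)\Big]\Big).$$

At each point, at most one of the terms $\omega(s,y)\chi_m(\|s\|)(\phi_m(y)-y)$ is nonzero. The $m$-th term is continuous, takes values in a finite-dimensional subspace, and has norm at most $(3\cdot4^{-m}+1/m)(\operatorname{diam}X+2)$. Their sum therefore converges uniformly to a compact operator. This gives (G1). Outside a bounded set $Gx=x-(e,a_0)$, which gives (G3).

If $(s_n,y_n)\rightharpoonup(s,y)$ satisfies the hypothesis of Definition 2.2, then $s_n\to s$ and $\omega(s_n,y_n)\|y_n-y\|^2\to0$. Along a subsequence with $\|y_n-y\|$ bounded away from zero, we would have $d(y_n,X)\to0$. Since $X$ is compact, a further subsequence would converge strongly, necessarily to $y$. This contradiction proves (G2).

We shall use operators $S$ with $Fix(S)=D\times Y$, where $D\subset\mathbb R^2$ is closed and convex. Then $(s,y)\in\Gamma$ if and only if $s=P_De$ and the second component of $G(s,y)$ vanishes. The sets
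$$O_m=\{p\in\mathbb R^2:4^{-m}<\|p\|<2\cdot4^{-m},\ \langle e,p\rangle>\|p\|^2\}$$
are nonempty and open, and
$$\Gamma=\{0\}\times X\ \text{ if }D=\{0\},\qquad\Gamma=\{(p,c_m)\}\ \text{ if }D=[0,p],\ p\in O_m.\tag{3.8}$$

Next, we fix a method and construct the answers to its queries. We maintain an integer $m$ and a closed disc in $O_m$. Initially $m=1$, and the disc is any $\overline B(p_0,\varepsilon_0)\subset O_1$ with $\varepsilon_0>0$. At step $n$, let $q_n\in\mathbb R^2$ be the first component of the query, and let $y_n\in Y$ be the second component of the output. We do three things.

(a) If $|\langle y_n-c_m,a_1-a_0\rangle|<\frac13\|a_1-a_0\|^2$, we *switch*. This means that we replace $m$ by a larger integer of the opposite parity with $O_m\subset\overline B(0,\varepsilon_{n-1})$, and replace the disc by a closed disc in the new $O_m$.

(b) We shrink the current disc to a subdisc $\overline B(p_n,\varepsilon_n)$, with $0<\varepsilon_n\leqslant1/n$, such that
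$$D_n=[0,p_n]+\overline B(0,\varepsilon_n)$$
does not contain $q_n$ unless $q_n=0$. It suffices to take $p_n\notin\mathbb Rq_n$ and $\varepsilon_n$ small. The radii do not increase, and $D_n$ is the convex hull of $\overline B(0,\varepsilon_n)$ and $\overline B(p_n,\varepsilon_n)$. Hence the sets $D_n$ decrease. If there was a switch at step $n$, then $D_n\subset\overline B(0,\varepsilon_{n-1})$.

(c) We choose $\theta_n\in(0,1]$ and put
$$\Phi_n=\max_{j\leqslant n}\theta_j\,d(\cdot,D_j)^2,\qquad r_n=\operatorname{prox}_{\Phi_n}q_n=\operatorname*{argmin}_s\big(\Phi_n(s)+\tfrac12\|s-q_n\|^2\big).$$
The answer to the query has first component $r_n$ and leaves the second component unchanged. We require
$$\theta_n\,d(r_j,D_n)^2\leqslant\Phi_j(r_j)\qquad(j<n).\tag{3.9}$$

Such a choice of $\theta_n$ is possible. If $q_j=0$, then $r_j=0\in D_n$, and (3.9) is trivial. If $q_j\neq0$, then $\Phi_j(r_j)>0$. Indeed, otherwise $r_j\in D_j$ and $0\leqslant\Phi_j\leqslant\|\cdot-r_j\|^2$. Then $\Phi_j$ has zero gradient at $r_j$, so $q_j=r_j\in D_j$, contrary to (b).

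Now let $\Phi=\sup_n\Phi_n$. This function is convex, and $0\leqslant\Phi\leqslant\|\cdot\|^2$. We have $\Phi\geqslant\Phi_j$, with equality at $r_j$ by (3.9). Hence $\operatorname{prox}_\Phi q_j=r_j$ for every $j$. The firmly nonexpansive operator
$$S(s,y)=(\operatorname{prox}_\Phi s,\,y)$$
therefore reproduces all the answers. Its fixed point set is $D\times Y$, where $D=\operatorname{argmin}\Phi=\bigcap_nD_n$.

Suppose that there are infinitely many switches. Then $D=\{0\}$, and $\Gamma=\{0\}\times X$ by (3.8). The number $\langle y_n-a_0,a_1-a_0\rangle/\|a_1-a_0\|^2$ is infinitely often less than $1/3$ and infinitely often greater than $2/3$. So the outputs have no weak limit.

Suppose that there are finitely many switches. Then $m$ is eventually constant, and the nested discs shrink to a point $p\in O_m$. Thus $D=[0,p]$ and $\Gamma=\{(p,c_m)\}$. The test in (a) fails for all large $n$, so $\{y_n\}$ does not converge weakly to $c_m$. □

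COROLLARY 3.11. *Let $X$ be a nonempty compact metric space. Consider all problems* (1.2) *with $H_1=H_2=\ell^2$ that satisfy the assumptions of this section and whose solution set is homeomorphic to a subset of $X$. A deterministic method that converges strongly to a solution of each of them exists if and only if $X$ is totally disconnected. In that case Algorithm 3.2 is such a method.*

*Proof.* If $X$ is totally disconnected, apply Theorem 3.5. Otherwise $X$ contains a nondegenerate continuum. Like every compact metric space, this continuum embeds in $Y=\ell^2$. Since $\mathbb R^2\times\ell^2$ is isometric to $\ell^2$, Theorem 3.10 shows that every deterministic method fails on some problem of the class. □

## REFERENCES

[1] E. L. ALLGOWER, K. GEORG, *Numerical Continuation Methods: An Introduction*, Springer, Berlin, 1990.

[2] H. H. BAUSCHKE, J. CHEN, X. WANG, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

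[3] E. BLUM, W. OETTLI, *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994), 123–145.

[4] R. I. BOŢ, E. CHENCHENE, D. A. HULETT, *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181.

[5] F. E. BROWDER, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. 9 (1983), 1–39.

[6] Y. CENSOR, T. ELFVING, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms 8 (1994), 221–239.

[7] Y. CENSOR, A. SEGAL, *The split common fixed point problem for directed operators*, J. Convex Anal. 16 (2009), 587–600.

[8] D. CORTILD, M. MARSCHNER, M. STAUDIGL, *Regularization methods for solving hierarchical variational inequalities with complexity guarantees*, arXiv:2512.20772.

[9] K. DEIMLING, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

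[10] B. C. EAVES, *Homotopies for computation of fixed points*, Math. Programming 3 (1972), 1–22.

[11] B. C. EAVES, R. SAIGAL, *Homotopies for computation of fixed points on unbounded regions*, Math. Programming 3 (1972), 225–237.

[12] L. C. EVANS, R. F. GARIEPY, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[13] S. HE, X.-L. LIANG, *Hybrid steepest-descent methods for solving variational inequalities governed by boundedly Lipschitzian and strongly monotone operators*, Fixed Point Theory Appl. 2010, Article ID 673932.

[14] M. D. HIRSCH, C. H. PAPADIMITRIOU, S. A. VAVASIS, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989), 379–416.

[15] G. VAN DER LAAN, A. J. J. TALMAN, *A restart algorithm for computing fixed points without an extra dimension*, Math. Programming 17 (1979), 74–84.

[16] G. MARINO, H.-K. XU, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 318 (2006), 43–52.

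[17] A. S. NEMIROVSKY, D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] N. OGURA, I. YAMADA, *Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping*, Numer. Funct. Anal. Optim. 24 (2003), 129–135.

[19] S. SAMADI, D. BURBANO, F. YOUSEFIAN, *On iteratively regularized first-order methods for simple bilevel optimization*, preprint, 2025.

[20] S. SMALE, *An infinite dimensional version of Sard's theorem*, Amer. J. Math. 87 (1965), 861–866.

[21] W. SUN, G. LU, Y. JIN, C. PARK, *Self-adaptive algorithms for an equilibrium split problem in Hilbert spaces*, J. Math. Inequal. 15 (2021), 1581–1596.

[22] W. TAKAHASHI, Y. TAKEUCHI, R. KUBOTA, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008), 276–286.

[23] M. J. TODD, *The Computation of Fixed Points and Applications*, Springer, Berlin, 1976.

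[24] H.-K. XU, *Viscosity method for hierarchical fixed point approach to variational inequalities*, Taiwanese J. Math. 14 (2010), 463–478.

[25] I. YAMADA, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, 473–504.
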